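# On the Number of Tuples It Takes to Save All Outliers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under distance constraints $(\varepsilon,\eta)$, a tuple is an outlier if it has fewer than $\eta$ neighbors within distance $\varepsilon$. Outlier saving adjusts its values until it has enough. However, an adjusted tuple also leaves its old neighbors, which may become outliers in turn. We ask how many tuples must be changed before the whole table has no outlier. We consider tables of at least $\eta$ tuples, with $m$ numerical attributes and a categorical attribute of $Q$ values, combined by the $L^2$ norm. Our results are as follows. (1) A table with $z$ outliers can be made outlier-free, in expected polynomial time, by changing at most $2\cdot3^mQz+(Cm)^{m/2}Q\eta$ tuples, where $C$ is an absolute constant. For fixed $m$ and $Q$ this is $O(z+\eta)$, however large the table is. (2) Neither term can be dropped, already for two numerical attributes. (3) The exponent $m/2$ is asymptotically optimal when a categorical attribute with $2^{O(m)}$ values and an arbitrary metric is allowed. There are such outlier-free tables, with $\eta$ polynomial in $m$, where the loss of one tuple forces $m^{(1/2-o(1))m}$ others to change. Whether purely numerical tables can force superexponential growth remains open.

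## 1 INTRODUCTION

Density-based clustering trusts a tuple when enough other tuples lie near it. Song, Gao, Huang and Wang [17] proposed to *save* the tuples that fail this test, by adjusting their values minimally. Their method, DISC, separates the outliers from the other tuples, treats the latter as satisfying the constraints, and saves each outlier against them.

### 1.1 Saving Outliers Creates Outliers

Being a neighbor is a symmetric relation. An inlier may owe its status to an outlier, and lose it when that outlier is saved. Repeating the procedure can then rewrite a constant fraction of the table.

**Example 1.** *Let $\varepsilon=1$ and $\eta=3$, and count each tuple as its own neighbor. For $i=1,\dots,N$, where $N\ge2$, place one tuple at $(i,0)$ and three at $(i,1.1)$. Place three more at $(N+1,0)$. The only outlier is $(1,0)$. Its cheapest adjustment is $(1,0.1)$, which turns $(2,0)$ into an outlier. That tuple moves to $(2,0.1)$, and so on, until $N-1$ of the $4N+3$ tuples have moved. Deleting outliers until none remains removes the same $N-1$ tuples.*

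*Yet one change is enough: move a tuple from $(N+1,0)$ to $(1,0)$.*

This raises the question that we study. *If a table has few outliers, can it always be made outlier-free by changing few tuples?*

### 1.2 Spare Tuples versus Critical Tuples

The short repair in Example 1 uses a spare tuple, one that no other tuple depends on. A table need not contain any. Every inlier may be critical, with exactly $\eta$ neighbors, so that removing any tuple damages all the tuples around it.

We show that spare tuples can always be produced. One empties a ball in the data and spends at most half of its content on supporting the tuples left outside. A ball of radius $O(\sqrt m)\,\varepsilon$ suffices. Its volume is the source of the factor $m^{m/2}$, and we construct tables on which no method does substantially better.

### 1.3 Contribution

We bound the size of a smallest repair independently of the size of the table, and give a randomized algorithm attaining the bound (Theorem 1). We know of no earlier bound better than changing every tuple.

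We show that, with $m$ numerical attributes and $2^{O(m)}$ categorical values, the worst ratio of the repair size to $z+\eta$ is $m^{(1/2+o(1))m}$ (Theorem 2 and Corollary 3). The algorithm only copies existing tuples, whereas the lower bound holds against arbitrary value adjustments.

For purely numerical tables, we show that the coefficient of $z$ must be exponential in $m$, and that a single outlier in the plane can force $\Omega(\eta)$ changes (Propositions 8 and 9).

## 2 PROBLEM STATEMENT

### 2.1 Preliminaries on Distance Constraints

A tuple $t$ has a numerical part $x(t)\in\mathbb R^m$ and a categorical value $\alpha(t)$ in a metric space $(\mathcal A,\Delta_{\mathcal A})$ with $Q$ points. Several categorical attributes can be merged into one, and $Q=1$ is the purely numerical case. As in [17], distances are combined by the $L^2$ norm:
$$\Delta(t,t')^2=|x(t)-x(t')|^2+\Delta_{\mathcal A}(\alpha(t),\alpha(t'))^2 .$$

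A table $r$ is a finite multiset of tuples. The *neighbors* of $t\in r$ form the multiset $r_\varepsilon(t)=\{t'\in r:\Delta(t,t')\le\varepsilon\}$, which includes $t$. The tuple $t$ is an *outlier* if $|r_\varepsilon(t)|<\eta$, and an *inlier* otherwise.

### 2.2 Repairing the Whole Table

**Definition 1 (Repair).** *A repair of $r$ is an outlier-free table obtained by changing the values of some tuples of $r$ arbitrarily. We write $\operatorname{rep}(r)$ for the least number of changed tuples in a repair.*

A nonempty table of $n$ tuples has a repair exactly when $n\ge\eta$. We assume this throughout, and write $z$ for the number of outliers.

### 2.3 Bounds on the Repair Size

**Theorem 1.** *There is an absolute constant $C$ such that every table satisfies*
$$\operatorname{rep}(r)\le 2\min\{\eta,\,3^mQ\}\,z+(Cm)^{m/2}Q\eta .$$
*A randomized algorithm finds a repair within this bound in expected time polynomial in $n$ and $m$, using real arithmetic. Each changed tuple receives the values of some input tuple.*

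**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. For every sufficiently large $m$ there are a categorical metric space with $Q\le C_0^m$, thresholds $\varepsilon$ and $\eta=O(m^9)$, and an outlier-free table with $m$ numerical attributes, such that deleting any one tuple leaves a table $r$ with*
$$z=\eta-1\qquad\text{and}\qquad\operatorname{rep}(r)\ge(c_0m/\ln m)^{m/2}.$$

Together, the two theorems give the following.

**Corollary 3.** *The supremum of $\operatorname{rep}(r)/(z+\eta)$, over all thresholds and all tables with $m$ numerical attributes and $Q\le C_0^m$, is $m^{(1/2+o(1))m}$.*

## 3 REPAIR ALGORITHM

We first remove all violations by inserting tuples (Section 3.1). We then pay for the insertions by shrinking the table while keeping it outlier-free (Sections 3.2 to 3.5). Distances are scaled so that $\varepsilon=1$.

By comparing volumes, a Euclidean ball of radius $s$ contains at most $(2s+1)^m$ points at pairwise distances greater than $1$. We call this the *packing bound*.

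### 3.1 Inserting Tuples

**Lemma 4.** *One can obtain an outlier-free table by deleting the $z$ outliers and inserting at most $\min\{\eta,3^mQ\}z$ copies of input tuples.*

*Proof.* Inserting $\eta$ copies of each outlier gives the first bound.

For the second, let $z(t)$ be the number of outliers among the neighbors of an inlier $t$. Scan the inliers in decreasing order of $z(t)$. Select $t$ if it is not a neighbor of an already selected tuple, and in that case insert $z(t)$ copies of it. Every inlier $t'$ has a selected neighbor $t$, possibly itself, with $z(t)\ge z(t')$. So its loss is made up, and its copies are inliers too.

By the packing bound, applied to each categorical value, an outlier is a neighbor of at most $3^mQ$ selected tuples. Thus at most $3^mQz$ copies are inserted. □

### 3.2 Emptying a Ball

Let $r$ now be outlier-free. We use two absolute constants, a large $\lambda_0\ge200$ and a small $\sigma\le1/2$, which are fixed in Lemma 6. Put $R=\sqrt m/\sigma$. For a center $c\in\mathbb R^m$, define the *hole* $H=\{t\in r:|x(t)-c|\le R\}$. For $t\notin H$, define
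$$h(t)=m\ln\frac{|x(t)-c|}{R}>0,\qquad \lambda(t)=\lambda_0e^{h(t)} .$$

Intuitively, deleting $H$ starts a cascade like that of Example 1. Algorithm 1 slows the cascade by duplicating a few tuples. It stops the cascade by occasionally inserting $\eta$ copies of a tuple, which protects all the neighbors of that tuple permanently.

> **Algorithm 1:** CARVE$(r,c)$
>
> 1. Delete $H$.
> 2. For each remaining tuple $t$, independently with probability $\lambda(t)^{-2}$, insert one copy of $t$, called its *twin*.
> 3. While some remaining original tuple is an outlier of the current table, take the first such $t$ and *toss* it, using a coin with heads probability $\min\{1,\lambda(t)^{10}/\eta\}$.
>    - On heads, insert $\eta$ copies of $t$.
>    - On tails, delete $t$ and its twin, if it has one.

Copies inserted on heads are never deleted, so each tuple is tossed at most once. Every copy has the same neighbors as an original that is still present. Hence the output is outlier-free. We measure the overhead by
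$$J=\#\text{twins}+\eta\cdot\#\text{heads}+\#\text{tails}.$$
It is at least the number of inserted tuples plus the number of originals deleted outside $H$.

### 3.3 Bounding the Cascade

For each $t$, fix a set $N(t)$ of exactly $\eta$ of its neighbors in $r$, independently of $c$. For $t\notin H$, call $u\in N(t)$ *steady* for $t$ if $u\notin H$ and $|h(u)-h(t)|\le h(t)/2$. In that case
$$\lambda(t)^{1/2}\le\lambda(u)\le\lambda(t)^{3/2}.\tag{1}$$
Let $\kappa(t)=\lfloor\eta/\lambda(t)^4\rfloor$. Call $t\notin H$ *secure* if at most $\kappa(t)$ members of $N(t)$ are not steady, and at least $3\kappa(t)$ steady members have twins. Otherwise it is *insecure*.

**Lemma 5.** *Fix $c$ and the twins. In expectation over the tosses,*
$$\mathbb E[\eta\cdot\#\mathrm{heads}+\#\mathrm{tails}]\le4\sum_{t\ \mathrm{insecure}}\lambda(t)^{10}.$$

*Proof.* Let $t$ be secure, and write $\lambda=\lambda(t)$ and $\kappa=\kappa(t)$. Call a toss *relevant* to $t$ if it is the toss of a steady member of $N(t)$, the tuple $t$ is still present, and no earlier relevant toss was heads. Let $X(t)$ count these tosses. By (1), given the past, each is heads with probability at least $p=\min\{1,\lambda^5/\eta\}$.

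The steady members of $N(t)$ and their twins number at least $\eta+2\kappa$. Before $t$ can be an outlier, at least $\kappa+1$ steady members must therefore be deleted, and no neighbor of $t$ may have tossed heads. So $t$ is tossed only if the first $\kappa+1$ relevant tosses take place and are all tails. For $1\le j\le\kappa+1$, this gives
$$\Pr[t\text{ is tossed}]\le\Pr[X(t)\ge j]\,(1-p)^{\kappa+2-j}.$$
Average over $1\le j\le\lceil(\kappa+1)/2\rceil$, and use $\kappa+1>\eta/\lambda^4$:
$$\Pr[t\text{ is tossed}]\le\frac{2(1-p)^{(\kappa+1)/2}}{\kappa+1}\,\mathbb E X(t)\le\frac{2\lambda^4e^{-\lambda/2}}{\eta}\,\mathbb E X(t).$$

A tuple is tossed only when it is an outlier. Hence each toss is relevant to fewer than $\eta$ tuples. Let $W$ be the sum of $\lambda(t)^{10}$ over all tossed tuples. Then $W$ is at least the number of tosses, so $\sum_tX(t)\le\eta W$. Since $2\lambda^{14}e^{-\lambda/2}\le1/2$ for $\lambda\ge200$,
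$$\mathbb EW\le\sum_{t\ \mathrm{insecure}}\lambda(t)^{10}+\tfrac12\,\mathbb EW .$$
Finally, $\#\text{tails}\le W$ and $\mathbb E[\eta\cdot\#\text{heads}]\le\mathbb EW$. □

### 3.4 Choosing the Center

**Lemma 6.** *For suitable absolute constants $\lambda_0$ and $\sigma$, the following holds. Choose $t\in r$ uniformly, and then choose $c$ uniformly in the ball of radius $R$ around $x(t)$. Then $J\le|H|/2$ with probability at least $1/2$.*

*Proof.* Let $\mu$ be Lebesgue measure on the centers, normalized so that a ball of radius $R$ has measure $1$. The chosen center has density $|H|/|r|$ with respect to $\mu$. It suffices to prove
$$\int\mathbb E[J\mid c]\,d\mu(c)\le|r|/4.\tag{2}$$
Indeed, (2) gives $\mathbb E[J/|H|]\le1/4$, and Markov's inequality applies.

Fix any tuple $t$. Under $\mu$, the value $h=h(t)$ has density $e^h$ on $(0,\infty)$. Given $h$, the direction $\theta$ of $x(t)-c$ is uniform on the sphere. Write $s=|x(t)-c|\ge R\ge2$ and $\lambda=\lambda_0e^h$.

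For $u\in N(t)$, put $w=x(u)-x(t)$, so $|w|\le1$. We have
$$-\frac{2|\langle\theta,w\rangle|}{s}\le\ln\frac{|x(u)-c|}{s}\le\frac{\langle\theta,w\rangle}{s}+\frac1{2s^2}.$$
The left inequality follows from $|x(u)-c|\ge s+\langle\theta,w\rangle$, and the right one from expanding the square. Multiplying by $m$, we see that $u$ is steady whenever
$$2\sigma\sqrt m\,|\langle\theta,w\rangle|+\sigma^2/2\le h/2.$$
The spherical tail bound is $\Pr[\sqrt m\,|\langle\theta,w\rangle|>a]\le2e^{-a^2/2}$. For $h\ge2\sigma^2$, it shows that $u$ fails to be steady with probability at most $2e^{-h^2/(128\sigma^2)}$. For smaller $h$ this bound exceeds $1$, so it holds for all $h$. By Markov's inequality, more than $\kappa(t)$ members of $N(t)$ fail to be steady with probability at most $2\lambda^4e^{-h^2/(128\sigma^2)}$.

Suppose that at most $\kappa(t)$ fail. If $\kappa(t)=0$, then $t$ is secure. Otherwise there are at least $\eta/2$ steady members, and by (1) each has a twin with probability at least $\lambda^{-3}$. The expected number of these twins is at least
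$$\eta/(2\lambda^3)\ge\lambda\kappa(t)/2\ge\max\{\lambda/2,\,6\kappa(t)\}.$$
By Chernoff's bound, there are fewer than $3\kappa(t)$ with probability at most $e^{-\lambda/16}$.

By Lemma 5, the contribution of $t$ to the left side of (2) is thus at most
$$\int_0^\infty\Big(\lambda^{-2}+4\lambda^{10}e^{-\lambda/16}+8\lambda^{14}e^{-h^2/(128\sigma^2)}\Big)e^h\,dh .$$
Choose $\lambda_0$ so large that the first two terms contribute at most $1/8$ together. By dominated convergence, we can then choose $\sigma$ so small that the third contributes at most $1/8$. Neither choice depends on $m$, $\eta$ or $r$. □

### 3.5 Repair Performance

**Proposition 7.** *In any nonempty outlier-free table, one can delete a set $M$ with $1\le|M|\le(Cm)^{m/2}Q\eta$ and insert at most $|M|/2$ copies of its tuples, leaving an outlier-free table. This takes expected polynomial time.*

*Proof.* Let $B=2\cdot5^mQ\eta$. Suppose first that, for some tuple $t$, at least $B$ tuples have numerical parts within distance $1$ of $x(t)$. Delete exactly $B$ of them. The remaining tuples that lost a neighbor have numerical parts within distance $2$ of $x(t)$. Among them, choose a maximal set of pairwise non-neighbors. It has at most $5^mQ$ members, and inserting $\eta$ copies of each restores all constraints.

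Otherwise, the packing bound shows that every hole satisfies $|H|\le(2R+1)^mB$. Run Algorithm 1 on $r$ with independent random centers until $J\le|H|/2$. By Lemma 6, this takes at most two trials in expectation. The set $M$ of deleted originals contains $H\ne\emptyset$, and
$$|M|\le\tfrac32|H|\le3\big(5(2\sqrt m/\sigma+1)\big)^mQ\eta\le(Cm)^{m/2}Q\eta.$$
At most $J\le|M|/2$ tuples are inserted. □

*Proof of Theorem 1.* Put $\tau=\min\{\eta,3^mQ\}$. Lemma 4 gives an outlier-free table of at most $n+(\tau-1)z$ tuples. Apply Proposition 7 as long as the table has more than $n$ tuples.

Each application reduces the size by at least half of the number of tuples it deletes. So the applications before the last delete at most $2(\tau-1)z$ tuples in total. The last deletes at most $(Cm)^{m/2}Q\eta$.

Now restore the size to $n$ by copying any remaining tuple. If none remains, take $n\ge\eta$ copies of an input tuple. The result is outlier-free and retains all but at most $2\tau z+(Cm)^{m/2}Q\eta$ input tuples, so it is a repair within the bound. There are at most $\eta z\le n^2$ applications, all on tables of polynomial size. □

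## 4 WORST-CASE TABLES

Section 4.1 shows that both terms of Theorem 1 are needed. Sections 4.2 to 4.5 prove Theorem 2.

### 4.1 Purely Numerical Tables

**Proposition 8.** *Let $N=\lfloor e^{m/400}\rfloor$ and $\eta=2N+3$. For every $z\ge1$ there is a table in $\mathbb R^m$ with $z$ outliers and $\operatorname{rep}(r)\ge Nz/2$.*

*Proof.* Take $\varepsilon=1$. Random sign vectors and Hoeffding's inequality give unit vectors $u_1,\dots,u_N$ with pairwise inner products at most $1/10$. In particular, $|u_i-u_j|>1$ and $|2u_i-u_j|>2$ for $i\ne j$.

A *star* has one tuple at $0$ and, for each $i$, one at $u_i$, $\eta-2$ at $2u_i$, and two at $3u_i$. Its center is its only outlier, and each $u_i$ has exactly $\eta$ neighbors. Take $z$ stars far apart.

An *event* of a star is the departure or arrival of a changed tuple within distance $10$ of its center. It suffices to show that every repair has at least $N$ events at each star. Suppose that some star has fewer.

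A tuple arriving within distance $1$ of $u_i$ has at most $2N+2<\eta$ neighbors other than the unchanged tuples at $2u_i$. So it must lie within distance $1$ of $2u_i$, and hence not within distance $1$ of any other $u_j$. Consequently there is an $i$ for which the tuple at $u_i$ is unchanged and gains no neighbor. All its old neighbors must then be unchanged, including the center. But the center has at most $2N<\eta$ neighbors, a contradiction. □

**Proposition 9.** *For every $k\ge1$ and $\eta=3k+1$, there is a table in $\mathbb R^2$ with one outlier and $\operatorname{rep}(r)\ge k$.*

*Proof.* Take $\varepsilon=1$ and a regular heptagon $p_0,\dots,p_6$ of side $1$, with $p_0=(1,0)$ and center on the first axis to the right of $p_0$. Put $k$ tuples on each vertex, and one more on each of $p_2$ and $p_5$. Add the mirror image in the second axis, and one tuple at the origin. There are $14k+5$ tuples, and only the origin is an outlier.

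Suppose that a repair changes fewer than $k$ tuples. Then all fourteen vertices remain occupied. A tuple at the origin would have at most $3k$ neighbors, so there is none. No other point is within distance $1$ of vertices of both heptagons.

Any four vertices of a heptagon include two at distance $1+2\cos(2\pi/7)>2$. So each tuple is a neighbor of at most three vertices. Each heptagon therefore needs $\lceil7\eta/3\rceil=7k+3$ tuples of its own, which makes $14k+6$ in total. This is a contradiction. □

### 4.2 A Periodic Neighbor Graph

Intuitively, Theorem 2 needs a table in which every tuple is critical and no small rearrangement saves anything. We first build its neighbor graph.

Let $d=m-1$ be large, and let $k$ be the least power of $5$ with $k\ge d^3$. Let $\mathbb F$ be the field with $k^2$ elements, which we call *slots*. In the *Paley graph*, slots $a$ and $b$ are adjacent, written $a\sim b$, if $a-b$ is a nonzero square. This graph is regular of degree $(k^2-1)/2$. Partition $\mathbb F$ into classes $F_1,\dots,F_k$ of size $k$.

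We assign a vector $s_a\in\{\pm1\}^d$ to each slot. Let $E$ be the list of differences $s_a-s_b$, over ordered pairs $a\ne b$ in a common class. For $\theta\in(\mathbb R/2\pi\mathbb Z)^d$, put
$$S_j(\theta)=\sum_{a\in F_j}e^{\mathrm i\langle\theta,s_a\rangle},\qquad\psi(\theta)=\sum_{v\in E}e^{\mathrm i\langle\theta,v\rangle}=\sum_{j=1}^k\big(|S_j(\theta)|^2-k\big).$$
Measures and integrals in $\theta$ refer to the uniform probability measure.

**Lemma 10.** *For an absolute constant $C_1$ and all large $d$, the vectors $s_a$ can be chosen so that:*

*(a) the entries of $E$ are nonzero and distinct;*

*(b) for every $u\in\mathbb R^d$ and every set $Y$ that is a class or a Paley neighborhood, at least $0.45|Y|$ slots $a\in Y$ satisfy $\langle u,s_a\rangle\ge0$;*

*(c) the set of $\theta$ with $|\psi(\theta)|>k^2/100$ has measure at most $\beta=(C_1\ln d/d)^{d/2}$.*

*Proof.* Choose the vectors independently and uniformly. A failure of (a) is one of polynomially many nontrivial linear relations, each of probability at most $2^{-d}$.

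For (b), Sauer's lemma shows that there are at most $(2^d+1)^d$ sets of the form $\{s\in\{\pm1\}^d:\langle u,s\rangle\ge0\}$. Each has probability at least $1/2$. By Hoeffding's inequality, a given set fails on a given $Y$ with probability at most $e^{-k/200}$. Since $k\ge d^3$, the union bound tends to $0$.

For (c), let $\varphi(\theta)=\prod_l\cos\theta_l$, and suppose first that $\varphi(\theta)^2\le1/(200k)$. Then
$$0\le\mathbb E\psi(\theta)=k^2(k-1)\varphi(\theta)^2\le k^2/200,\qquad|\mathbb ES_j(\theta)|\le\sqrt k .$$
By Hoeffding's inequality, the independent variables $|S_j(\theta)|^2/k$ have exponential tails with absolute constants. Bernstein's inequality [19] says that the mean of $k$ such variables deviates from its expectation by more than $1/200$ with probability at most $2e^{-c_1k}$, for an absolute $c_1>0$. So $|\psi(\theta)|>k^2/100$ has at most this probability. By Fubini's theorem and Markov's inequality, with probability at least $3/4$ the offending $\theta$ of this kind have measure at most $8e^{-c_1k}$.

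For the other $\theta$, use $\int\varphi^{2\ell}=\big(\binom{2\ell}{\ell}4^{-\ell}\big)^d\le\ell^{-d/2}$ with $\ell=\lceil d/\ln(200k)\rceil$. Their measure is at most
$$(200k)^\ell\,\ell^{-d/2}\le200k\,e^d\big(\ln(200k)/d\big)^{d/2}.$$
As $\ln k=O(\ln d)$, the two bounds sum to at most $\beta$. □

Fix such vectors. The graph $G$ has vertex set $V=\mathbb Z^d\times[k]$, and we call $x$ the *position* of $(x,j)$. Each $y\in\mathbb Z^d$ defines a *block*
$$B_y=\{(y-s_a,j):j\in[k],\ a\in F_j\},$$
in which $(y-s_a,j)$ occupies slot $a$. Join two vertices of a block when their slots are adjacent in the Paley graph.

By (a), each vertex lies in $k$ blocks, and two vertices share at most one block. So $G$ is simple, and each closed neighborhood $N[t]$ has size
$$\eta=k(k^2-1)/2+1=O(m^9).$$

The edges at $(x,j)$ correspond to the pairs $a\in F_j$, $b\sim a$. Such an edge has *displacement* $v=s_a-s_b$, of length at most $2\sqrt d$. By (b), for any $u$, at least a fraction $0.45^2>0.2$ of these pairs satisfy $\langle u,s_a\rangle\le0\le\langle u,s_b\rangle$. Hence, at every vertex and for every $u\in\mathbb R^d$,
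$$\#\{\text{edges whose displacement }v\text{ has }\langle u,v\rangle>0\}\le0.8(\eta-1).\tag{3}$$

### 4.3 Small Rearrangements Do Not Cancel

Think of $\nu(t)$ below as the change in the number of tuples at $t$. Then $f(t)$ is the change in its number of neighbors. A deficit is harmless only at a vertex that has been vacated, and the next lemma shows that such deficits are a small part of the total change. Write $f^-=\max\{-f,0\}$ and $L_0=\lfloor1/(10^4k^3\beta)\rfloor$.

**Lemma 11.** *Let $\nu:V\to\{-1,0,1,2,\dots\}$ be nonzero, with support of size at most $L_0$. Put $f(t)=\sum_{t'\in N[t]}\nu(t')$ and $M=\{t:\nu(t)=-1\}$. Then*
$$\sum_{t\in M}f^-(t)<\|f\|_1/20 .$$

*Proof.* Let $T$ be the support of $\nu$, and let $U=\{y:B_y\cap T\ne\emptyset\}$. Then $|U|\le kL_0$. Put $g(y)=\#\{v\in E:y+v\in U\}$. By Parseval's identity, Lemma 10(c) and $|\psi|\le k^3$,
$$\sum_yg(y)^2=\int|\psi|^2\,|\widehat{1_U}|^2\le10^{-4}k^4|U|+k^6\beta|U|^2\le2\cdot10^{-4}k^4|U|.\tag{4}$$

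The number $g(y)$ counts the pairs consisting of a vertex of $B_y$ and another block, indexed by $U$, that contains it. In particular, $g(y)\ge(k-1)|T\cap B_y|$. For $t\in M$ we have $f^-(t)\le|M\cap N[t]|\le\sum_{y:\,t\in B_y}|M\cap B_y|$. Therefore
$$\sum_{t\in M}f^-(t)\le\sum_y|T\cap B_y|^2\le8\cdot10^{-4}k^2|U|.\tag{5}$$

We next bound $\|f\|_1$ from below. By (4), at least half of the $y\in U$ have $g(y)\le k^2/50$, and hence $|T\cap B_y|\le k/25$. Fix such a $y$. Divide the values of $\nu$ on $B_y$ by the largest power of two that divides them all. Let $S$ be the nonempty set of slots where the quotient is odd.

For the quadratic character $\chi$ of $\mathbb F$, Weil's bound [13, Theorem 5.41] states that
$$\Big|\sum_{b\in\mathbb F}\chi\Big(\prod_{a\in S}(b-a)\Big)\Big|\le(|S|-1)k .$$
For $b\notin S$, the summand is $(-1)^{|S|}$ if $b$ has an even number of Paley neighbors in $S$, and $-(-1)^{|S|}$ otherwise. Thus the number of slots $b\notin S$ with an odd number of neighbors in $S$ is at least
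$$\tfrac12\big(k^2-|S|-(|S|-1)k\big)\ge\tfrac12\big(k^2-|S|k\big)\ge0.48k^2 .$$
For each of these slots, the sum of $\nu$ over its neighbors within $B_y$ is nonzero.

Discard the at most $g(y)\le0.02k^2$ vertices of $B_y$ that lie in another block indexed by $U$. Each remaining vertex $t$ is outside $T$, and all its neighbors in $T$ belong to $B_y$. So at least $0.46k^2$ of them have $f(t)\ne0$. Different $y$ give different vertices, and $f$ is integer-valued. It follows that $\|f\|_1\ge0.23k^2|U|$. Comparing with (5) completes the proof. □

### 4.4 Realizing the Graph as a Table

**Colors.** Let $N_0=2^{O(d)}$ be the number of integer vectors of length at most $100\sqrt d$. Choose a prime $p$ with $N_0<p\le2N_0$. A random linear form $\xi:\mathbb Z^d\to\mathbb Z/p\mathbb Z$ vanishes on each nonzero such vector with probability $1/p$. We may therefore fix a form that vanishes on none of them.

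Give $(x,j)$ the *color* $(\xi(x),j)$. These $Q=pk=2^{O(m)}$ colors are the categorical values. Distinct vertices of the same color have positions more than $100\sqrt d$ apart.

Call two colors *linked* if some edge joins them. No color is linked to itself. Translations by $\ker\xi$ preserve both $G$ and the colors. So if $\alpha$ and $\alpha'$ are linked, every vertex of color $\alpha$ has exactly one neighbor of color $\alpha'$. The displacement $v(\alpha,\alpha')$ to that neighbor depends only on the two colors.

**Scales.** Put $L=\lfloor(L_0-1)/2\rfloor$. Define
$$\rho_{L+1}=1,\qquad\rho_i=\rho_{i+1}^2/(21\sqrt d)\quad(0\le i\le L),\qquad\gamma=\rho_0 .$$

**Numerical values.** A boundary could supply spare tuples, so we close the graph up into a torus. For a multiple $q$ of $p$ with $q>10L_0$, let $G_q$ be $G$ with positions reduced modulo $q$.

The Nash–Kuiper theorem [12, 16] states that a closed Riemannian $d$-manifold that embeds smoothly in $\mathbb R^{d+1}$ also has a $C^1$ isometric embedding there. Let $\Phi_1$ be such an embedding of the flat torus $\mathbb R^d/\mathbb Z^d$, and put $\Phi(x)=q\,\Phi_1(x/q)$. For large enough $q$, it has two properties.

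- **(E1)** For each $x$ there is a linear isometry $I_x:\mathbb R^d\to\mathbb R^{d+1}$ with $|\Phi(x+v)-\Phi(x)-I_xv|\le\gamma$ whenever $|v|\le2\sqrt d$.
- **(E2)** Positions at torus distance at least $98\sqrt d$ have images at distance at least $49\sqrt d$.

Property (E1) follows from uniform continuity of the derivative of $\Phi_1$. The same continuity shows that $\Phi_1$ shrinks distances below some $\delta>0$ by a factor of at most two. Pairs at distance at least $\delta$ have images a fixed positive distance apart, by compactness. Scaling by $q$ gives (E2). We write $\Phi(t)$ for the image of the position of a vertex $t$.

**Distances.** Let $\varepsilon=10\sqrt d$. For linked colors, put
$$\Delta_{\mathcal A}(\alpha,\alpha')=\sqrt{\varepsilon^2-(|v(\alpha,\alpha')|+\gamma)^2}.$$
Give all other pairs of distinct colors the distance $1.5\varepsilon$. All nonzero distances lie in $[0.9\varepsilon,1.5\varepsilon]$, so this is a metric. Two tuples are neighbors in exactly two cases:

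- their colors are equal and their numerical distance is at most $\varepsilon$;
- their colors $\alpha,\alpha'$ are linked and their numerical distance is at most $|v(\alpha,\alpha')|+\gamma$.

The table $r_0$ has one tuple for each vertex $t$ of $G_q$, with numerical part $\Phi(t)$ and the color of $t$. Adjacent vertices give neighbors by (E1). Distinct nonadjacent vertices with equal or linked colors are at torus distance more than $98\sqrt d$, so by (E2) they do not give neighbors. Thus every tuple of $r_0$ has exactly $\eta$ neighbors.

### 4.5 No Small Repair Exists

Delete any one tuple from $r_0$ to obtain $r$. The outliers of $r$ are exactly the $\eta-1$ other neighbors of that tuple. Suppose that some repair of $r$ changes at most $L$ tuples.

The *anchor* of a tuple $w$ of the repair is a vertex $t$ of the same color with $|x(w)-\Phi(t)|\le20\sqrt d$. By (E2), there is at most one. The *offset* of $w$ is $|x(w)-\Phi(t)|$, or $\infty$ if $w$ has no anchor.

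Unchanged tuples have offset $0$. So one of the $L+1$ intervals $(\rho_i,\rho_{i+1}]$ contains no offset. Fix this $i$. Call a tuple *settled* if its offset is at most $\rho_i$. Otherwise call it *loose*; its offset then exceeds $\rho_{i+1}$.

**Lemma 12.** *If $w$ is a neighbor of a settled tuple with anchor $t'$, then $w$ has an anchor $t$, and $t'\in N[t]$. If $w$ is loose, its settled neighbors have at most $0.9\eta$ distinct anchors.*

*Proof.* If $w$ has the color of $t'$, then $|x(w)-\Phi(t')|\le\varepsilon+1$, so $t'$ is its anchor.

Otherwise the colors are linked. Let $t$ be the neighbor of $t'$ that has the color of $w$, and let $v$ be the displacement from $t$ to $t'$. Put $u=x(w)-\Phi(t)$, and let $I$ be the isometry of (E1) at $t$. We have $|x(w)-\Phi(t')|\le|v|+\gamma+\rho_i$. By (E1) and $\gamma\le\rho_i$,
$$|u-Iv|\le|v|+3\rho_i .$$
In particular $|u|\le4\sqrt d+3$, so $t$ is the anchor of $w$.

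If $\langle u,Iv\rangle\le0$, squaring the last display gives
$$|u|^2\le6|v|\rho_i+9\rho_i^2\le21\sqrt d\,\rho_i=\rho_{i+1}^2 .$$
For a loose $w$ this is impossible, so $\langle I^{\mathsf T}u,v\rangle>0$. By (3), at most $0.8(\eta-1)$ vertices $t'\ne t$ qualify. Including $t$ itself gives at most $0.9\eta$. □

*Proof of Theorem 2.* Let $\nu(t)$ be the number of settled tuples anchored at $t$, minus one. Define $f$ and $M$ on $G_q$ as in Lemma 11, and let $b$ be the number of loose tuples. The support of $\nu$ has size at most $2L+1\le L_0$. Since one tuple was deleted,
$$\sum_t\nu(t)=-(b+1),\qquad\sum_tf(t)=-\eta(b+1).$$
Hence $\nu\ne0$, $\|f^-\|_1\ge\eta(b+1)$ and $\|f\|_1\le2\|f^-\|_1$.

For each $t\notin M$, choose a settled tuple anchored at $t$, and let $b(t)$ be its number of loose neighbors. By Lemma 12, it has at most $\eta+f(t)$ settled neighbors. It is an inlier, so $f^-(t)\le b(t)$. Lemma 12 also gives $\sum_{t\notin M}b(t)\le0.9\eta b\le0.9\|f^-\|_1$. Therefore
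$$\sum_{t\in M}f^-(t)\ge0.1\,\|f^-\|_1\ge\|f\|_1/20.\tag{6}$$

Because $q>10L_0$, in each coordinate the support of $\nu$ misses a run of at least five consecutive residues. An edge changes each coordinate by at most $2$. Cutting the torus in the middle of these runs therefore identifies $\nu$ and $f$ with corresponding functions on $G$. Then (6) contradicts Lemma 11.

Thus $\operatorname{rep}(r)>L$. Since $k=O(d^3)$, $d=m-1$ and $\beta=(C_1\ln d/d)^{d/2}$, we have $L\ge(c_0m/\ln m)^{m/2}$ for an absolute $c_0>0$ and all large $m$. □

## 5 RELATED WORK

**Outlier Saving.** The constraints are those of distance-based outliers [11]. The closest work is DISC [17], which studies the cheapest adjustment of one outlier against fixed inliers. Its predecessor DORC [18] repairs noisy data for clustering by substituting existing tuples, and minimizes the total distance. ExDBSCAN [15] computes counterfactual adjustments that explain DBSCAN assignments. Our question concerns how many tuples must change for all constraints to hold simultaneously. Theorems 1 and 2 show that, for the tables of Corollary 3, substitution already attains the optimal exponent.

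**Repair Size.** Minimum repairs have been studied for functional dependencies [14] and as measures of inconsistency [4]. Under those dependencies, deleting a tuple never creates a violation. Distance constraints lack this property. Theorem 1 shows that the number of violations still controls the repair size when $m$, $Q$ and $\eta$ are fixed.

**Cascades and Movement.** Repeated deletion of outliers computes a core of the neighbor graph. The anchored core problem [5, 7] limits this cascade by exempting chosen vertices from the degree requirement. Here no tuple is exempt, and every supporting copy must be taken from elsewhere in the table. Other work optimizes the movement of points [8] or the rescaling of disks [9] needed to reach a graph property.

**Techniques.** Using sets with small boundary to repair local violations is familiar from stability theory [3]. The $\sqrt m$ scale for random Euclidean balls appears in the partitions of Charikar et al. [6]. Those partitions control the fraction of neighbor pairs that are cut. We need every remaining constraint to hold exactly, which is the role of Lemma 5. Placing a small graph on each block of an expander follows the line products of Alon and Capalbo [1] and Hsieh et al. [10]. Lemma 10(c) uses the Fourier approach to random Cayley graphs, as in [2].

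## 6 CONCLUSION

Saving an outlier can create new outliers, but for fixed $m$ and $Q$ some repair always changes only $O(z+\eta)$ tuples. When $2^{O(m)}$ categorical values with an arbitrary metric are allowed, the worst-case constant is $m^{(1/2+o(1))m}$.

These are worst-case bounds on the number of changed tuples. The algorithm may rewrite correct tuples far from any outlier, and we make no claim about clustering accuracy. Our superexponential lower bound relies on a designed categorical metric. For purely numerical tables, we have proved only that the worst ratio of $\operatorname{rep}(r)$ to $z+\eta$ lies between $2^{\Omega(m)}$ and $(O(m))^{m/2}$.
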